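# Testing Differential Privacy with Dimension-Free Trace Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

DPCheck tests a program for differential privacy by fitting a shift coupling to sampled execution traces. Its soundness theorem asks for about $nk\ln(1/\omega)/\delta$ traces. Here $n$ is the number of output buckets, $k$ the number of Laplace calls, $\omega$ the granularity of the noise, and $\delta$ the size of the violation.

We show, for the same tester, that the factor $k\ln(1/\omega)$ can be replaced by logarithms. If each bucket is described by $G$ linear comparisons, as in ReportNoisyMax and SparseVector, then $O(n\log(n/\delta)\log(2G)/\delta)$ traces suffice at constant $\epsilon$ and confidence. The parameters $k$ and $\omega$ appear only in an additive rounding allowance on the size of the violation. A similar bound holds when buckets are unions of polyhedra, with $n$ replaced by the number of pieces.

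We also prove that the first bound is optimal up to the factor $\log(2G)$, and that $\Omega(nk/\delta)$ traces can be necessary when buckets are not convex.

## 1 Introduction

Privacy proofs are easy to get wrong, and several published versions of the sparse vector technique are not private [2]. This has led to tools that prove or refute privacy automatically [4, 5, 6]. DPCheck, due to Zhang, Roth, Haeberlen, Pierce, and Roth [1], turns the coupling proofs of [3] into a test. It samples traces on one input and groups them by output. For each group, it asks a solver for one cheap shift of the noise that reproduces the output on a neighboring input.

The solver sees the traces before it picks the shift, so it can overfit. The main theorem of [1], Theorem 13, controls this by a union bound over all shifts on a grid. To make a faulty test pass with probability at most $e^{-\theta}$, it requires

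$$m\ \ge\ \frac1\delta\Big(\theta+nk\ln 2+nk\ln\frac{C_2-C_1}{\omega}\Big)\tag{1}$$

traces, where $[C_1,C_2]$ is the range of the shifts. Its authors expected that a finer analysis would do better, and we know of no later improvement. For convex buckets, general results on random convex programs [7, 8] give $O((\theta+nk)/\delta)$. That bound still pays for every noise coordinate.

We remove this payment. The key observation is that a shift with a fixed budget cannot both gain the full factor $e^\epsilon$ in probability and overfit in many coordinates. In a convex bucket of probability $e^{-\lambda}$, only $O(\lambda)$ coordinates turn budget into probability at more than half the maximal rate. Budget spent on the other coordinates leaves slack. We use that slack to dilate the bucket until the exact shift no longer matters.

After fixing the model in Section 2, we make these contributions:

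1. We prove a trace bound for the unmodified tester that has no factor $k$ and no dependence on $\omega$ or the shift range (Section 3). For ReportNoisyMax on $k$ inputs, it lowers the requirement from quadratic to nearly linear in $k$.
2. We bound the relative growth of a polyhedron under dilation, for Gaussian and Laplace measure, and use this to cover all of its cheap translates (Section 4).
3. We prove a nearly matching lower bound, and show that the product $nk$ in (1) cannot be avoided for general programs (Section 5).

Section 6 states the limitations, and Sections 7 and 8 cover related and future work. The proofs are in the appendices.

## 2 Background

We write $|\cdot|$ for the Euclidean norm and $\gamma$ for the standard Gaussian measure. The measure on $\mathbb R^k$ with density $2^{-k}e^{-\|z\|_1}$ is denoted $\mu$. Translating a set by $s$ changes its $\mu$-measure by a factor of at most $e^{\|s\|_1}$. Both measures are log-concave [12]: for $\nu\in\{\mu,\gamma\}$, nonempty convex $S,S'$ and $0<t<1$,

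$$\nu\big((1-t)S+tS'\big)\ge\nu(S)^{1-t}\nu(S')^t .$$

Fix a program $f$ and an ordered pair $(x_1,x_2)$ of similar inputs. Let $p_1,p_2$ be the distributions of the output bucket on these inputs.

As in the cost formula of [1], the runs in bucket $r$ make $k_r$ Laplace calls with concrete centers and widths. The centers may depend on the bucket and the input. The widths $w_{r,i}$ may depend on the bucket.

We record a trace as its *noise vector*, obtained from each sample by subtracting the center and dividing by the width. Let $\tilde\mu$ be the product measure whose $i$th factor lives on $(\omega/w_{r,i})\mathbb Z$ and has mass proportional to $e^{-|z_i|}$. We allow $\omega=0$, which means $\tilde\mu=\mu$.

Let $A_r,B_r\subseteq\mathbb R^{k_r}$ be the sets of noise vectors that lead to bucket $r$ on $x_1$ and $x_2$ respectively. Then $p_1(r)=\tilde\mu(A_r)$ and $p_2(r)=\tilde\mu(B_r)$. Suppose call $i$ has centers $c_{1,i}$ and $c_{2,i}$ on the two inputs. Adding $\mathit{shift}_i$ to its sample translates the noise by $s_i=(c_{1,i}+\mathit{shift}_i-c_{2,i})/w_{r,i}$, and DPCheck charges $|s_i|$ for it.

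**Definition 1.** A *test* draws $m$ independent traces of $f(x_1)$. It *passes* if for every bucket $r$ there is $s_r\in\mathbb R^{k_r}$ with $\|s_r\|_1\le\epsilon$ such that $z+s_r\in B_r$ for all traces $z$ in that bucket.

**Definition 2.** A *$G$-cell* is an intersection of at most $G$ open or closed halfspaces. Throughout, $G\ge1$ and $\ell=\ln(eG)$.

In a program built from addition and comparison, each path condition is a cell, and distinct paths give disjoint cells. Many paths may merge into one cell. For example, the paths on which ReportNoisyMax returns $r$ together say only that noisy value $r$ beats each of the others.

The following lemma lets us work with $\mu$ in place of $\tilde\mu$. It is proved in Appendix A.

**Lemma 3.** Every convex Borel set $S\subseteq\mathbb R^{k_r}$ satisfies $|\tilde\mu(S)-\mu(S)|\le\sum_i\omega/w_{r,i}$.

## 3 Asymptotic Privacy Guarantees

We first describe the violations to be detected.

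**Definition 4.** The pair $(x_1,x_2)$ has a *$(\delta,P,G)$-violation* if there is a finite set $R$ of buckets such that

1. the sets $B_r$, $r\in R$, can be partitioned into $G$-cells, at most $P$ in total, and
2. $p_1(R)\ge e^\epsilon p_2(R)+\delta+3e^\epsilon P\kappa$, where $\kappa=\max_{r\in R}\sum_i\omega/w_{r,i}$.

The violation is *convex* if each of these $B_r$ uses at most one cell.

The term $3e^\epsilon P\kappa$ is a rounding allowance, which vanishes for continuous noise. Apart from this term, condition 2 says that $(\epsilon,\delta')$-differential privacy fails on $R$ for all $\delta'<\delta$. For a convex violation we may take $P\le n$.

**Theorem 5.** Let $\epsilon,\theta>0$, $0<\delta\le1$, $P\ge1$ and $\Lambda=\epsilon+\ln(8eP/\delta)$. On a pair with a $(\delta,P,G)$-violation, a test passes with probability at most $e^{-\theta}$ if either

1. the violation is convex and
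$$m\ge\frac4\delta\Big(\theta+5000\,P\Lambda\ln(eG)\Big),\quad\text{or}$$
2. the violation is arbitrary and
$$m\ge\frac4\delta\Big(\theta+5000\,P\Lambda\ln\big(eG(1+\epsilon/\delta)\big)\Big).$$

Consequently, suppose a pair drawn from an input distribution $\mathcal I$ has such a violation with probability at least $\alpha$. Then $d$ independent tests all pass with probability at most $(1-\alpha+\alpha e^{-\theta})^d$.

The proof is in Appendix E. Since the tester is unchanged, it still never rejects a well-behaved program [1, Lemma 12].

**Benchmark algorithms.** Consider ReportNoisyMax on $k$ inputs, or SparseVector on $k$ queries with one positive answer. Each has $O(k)$ buckets, and each bucket is a $k$-cell. The same is true of variants with wrong noise widths. For constant $\epsilon$ and $\theta$, the trace requirements are:

| Analysis | Traces |
|---|---|
| Theorem 13 of [1] | $O\big(k^2\log((C_2-C_1)/\omega)/\delta\big)$ |
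| Random convex programs [7, 8] | $O(k^2/\delta)$ |
| Theorem 5 | $O\big(k\log k\,\log(k/\delta)/\delta\big)$ |

Theorem 5 assumes nothing about the number or shape of the buckets outside $R$. It therefore also applies to PrivTree, where each output tree is one cell but $n$ and $k$ are unbounded.

**The meaning of $\delta$.** Theorem 13 of [1] is phrased using the probability that the privacy loss exceeds $\epsilon+k\omega$. What its proof uses is that each fixed choice of grid shifts fails on a $\delta$ fraction of traces. This follows from $p_1(R)\ge e^\epsilon p_2(R)+\delta$, so we compare the two theorems under that reading.

It does not follow from the tail of the privacy loss. Take one call of width 1, with $\epsilon$ on the grid, and two buckets with $A_1=\{z\ge0\}$ and $B_1=\{z\ge\epsilon+2\omega\}$. The loss is $\epsilon+2\omega$ with probability at least $1/2$. Yet shifting by $\epsilon$ in bucket 1, and by $0$ in the other, fails on at most an $\omega$ fraction of traces.

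**Repeated tests.** The final bound in [1] is $e^{-d(\theta+\alpha)}$. Its derivation applies the single-test bound to every pair, and treats an $\alpha$ fraction of pairs as rejected with certainty. Under those assumptions, our single-test bound gives the same conclusion. Theorem 5 assumes only that an $\alpha$ fraction of pairs violate privacy, so it must allow for never drawing one.

## 4 From Shifts to Containers

The proof replaces the list of all shifts by a random *container*. This is a set whose measure is barely above $e^\epsilon$ times that of a cell, and which has a fair chance of containing any given cheap translate of the cell. Our containers are dilates, so we need to know how fast a cell grows under dilation. We begin with Gaussian measure.

**Lemma 6.** If $K\subseteq\mathbb R^k$ is a closed $G$-cell with $\gamma(K)=e^{-\lambda}>0$, then

$$k-\mathbb E_\gamma\big[|y|^2\,\big|\,y\in K\big]\le576\,\ell(\lambda+1).$$

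The left side is the derivative of $\ln\gamma(tK)$ at $t=1$. De, Nadimpalli, and Servedio [10, Proposition 69] bound the derivative of $\gamma(tK)$ by $O(\log G)$ when $0\in K$. That would put $e^\lambda$ in place of $\lambda+1$, which is too weak for a bound nearly linear in $P$.

Laplace measure is a mixture of Gaussian measures, so the estimate carries over.

**Lemma 7.** Let $K\subseteq\mathbb R^k$ be a closed $G$-cell with $\mu(K)\ge e^{-\lambda}$. Put

$$D=k-\mathbb E_\mu\big[\|z\|_1\,\big|\,z\in K\big],\qquad g=\mathbb E_\mu[\operatorname{sgn}z\mid z\in K]\in[-1,1]^k .$$

Then $D\le576\,\ell(\lambda+1)$ and $|g|^2\le2\lambda$. Moreover, for all $a\ge0$ and $v\in\mathbb R^k$,

$$\mu\big((1+a)K-v\big)\le\mu(K)\,e^{aD+\langle g,v\rangle}.\tag{2}$$

The vector $g$ gives the rate at which each coordinate turns budget into probability. Few of its entries are large, and the next lemma leaves only those coordinates of the shift as free parameters. For $J\subseteq\{1,\dots,k\}$, we view $\mathbb R^J$ as a coordinate subspace and write $s_J$ for the projection of $s$ onto it.

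**Lemma 8.** Let $K$ be as in Lemma 7, and let $\eta>0$. There are a set $J$ of at most $8\lambda$ coordinates and a random pair $(L,U)$, with $L\subseteq\mathbb R^k$ closed and convex and $U\subseteq\mathbb R^J$ compact and convex (possibly empty), such that:

1. $\mu(L-u)\le e^{\epsilon+\eta}\mu(K)$ for every $u\in U$.
2. Whenever $s\in\mathbb R^k$ and $u\in\mathbb R^J$ satisfy $\|s\|_1\le\epsilon$, $\|u\|_1\le\epsilon$ and $\|u-s_J\|_1\le\eta$,
$$\Pr\big[u\in U\text{ and }K-s\subseteq L-u\big]\ge e^{-H},\qquad H=4642\,\ell(\lambda+1)+\ln(1+\epsilon/\eta).$$

These lemmas are proved in Appendices B, C and D.

## 5 Lower Bounds

The first part of the next theorem shows that Theorem 5(1) is optimal up to a factor $O(\ln(eG))$. The second shows that cells cannot be replaced by buckets in Theorem 5(2).

**Theorem 9.** Let $\omega=0$, $0<\epsilon\le1$ and $n\ge1$.

1. For $0<\delta\le(\epsilon/240)^2$, there is a program with a pair of inputs having a convex $(\delta,n,G)$-violation, with $G=O(\log(n/\delta))$, and the following property. For $\theta\ge1$, a passing probability of at most $e^{-\theta}$ requires
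$$m\ge\max\Big\{\frac\theta{4\delta},\ \frac{n\ln(n/\delta)}{480\,\delta}\Big\}.$$
2. For $0<\delta\le1/2$ and $\epsilon k\ge8\ln(4n)$, there is a program with $k+1$ Laplace calls, $n+1$ buckets and $O(n+k)$ comparisons per run, and a pair of inputs with the following property. Some $R$ satisfies $p_1(R)\ge e^\epsilon p_2(R)+\delta$, yet every test with $m\le\epsilon nk/(16\delta)$ passes with probability at least $1/2$.

The proof is in Appendix F.

## 6 Limitations

**Constants and cell counts.** The improvement is asymptotic, and our constants are large. When buckets split into very many cells, (1) is the better bound, and Theorem 9(2) shows that its product $nk$ can be necessary.

**Rounding.** Our allowance is added to $\delta$ and grows with $P$, whereas [1] adds $k\omega$ to $\epsilon$. Some such term is needed when the solver may return shifts off the grid. Take one call of width 1, and put $A_r=[r\omega,(r+\frac12)\omega]$ and $B_r=A_r+\omega/4$ for $1\le r\le P\le1/\omega$. Then $p_2(R)=0$ while $p_1(R)$ has order $P\omega$, yet the shift $\omega/4$ fits every trace.

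**Scope.** We do not treat centers that vary between the traces of one bucket. Our guarantee concerns the distribution of buckets, and says nothing about real values released within a bucket.

## 7 Related Work

**Mechanized Proof Systems.** Examples include (1) coupling proofs in apRHL [3], (2) LightDP [4], (3) CheckDP [5], which searches for proofs and counterexamples together, and (4) SuperDP [6], which refutes privacy using supermartingales. These are static analyses, so the question of how many traces to sample does not arise for them.

**Statistical Testing.** Work on black-box testing includes (1) the property testers of Gilbert and McMillan [16], (2) the minimax estimator of Liu and Oh [17], and (3) recent sequential auditors [18]. At constant $\epsilon$, estimating a violation to accuracy $\delta$ from outputs takes about $n/\delta^2$ samples, up to a logarithmic factor [17]. With access to the code, Theorem 5(1) keeps the nearly linear dependence on $n$ and is also nearly linear in $1/\delta$.

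**Random Convex Programs.** Campi and Garatti [7] bound the violation probability of a sampled convex program in terms of its dimension. Lemma 10 below is a known bound of this kind, and we prove it by the block argument of Bousquet, Hanneke, Moran, and Zhivotovskiy [8]. We apply it after Lemma 8 has reduced the dimension. Lauer [9] gives dimension-free bounds based on margins, but DPCheck enforces no margin.

**Convex Geometry.** The closest predecessor of Lemma 6 is [10]. Moving points outward along normal cones is an idea from Nazarov's work on Gaussian perimeter [11]. Transferring inequalities through Gaussian mixtures follows Eskenazis, Nayar, and Tkocz [13]. The random translation in Lemma 8 adapts Talagrand's proof of the dual Sudakov inequality (see [14]). Averaging over containers is in the spirit of PAC-Bayesian bounds [15].

## 8 Future Work

A factor $\ln(eG)$ separates Theorems 5(1) and 9(1), and we do not know whether it is needed. It would also be useful to (1) handle centers that depend on earlier samples, (2) reduce the constants enough to guide the choice of test sizes, and (3) remove the rounding allowance when shifts are restricted to the grid.

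## A Proof of Lemma 3

Consider one coordinate, with grid step $h=\omega/w_{r,i}>0$. Take a rightward ray whose first grid point is $hj$, with $j\ge1$. Its discrete mass is $e^{-hj}/(1+e^{-h})$. This number and the ray's continuous mass both lie in $[\frac12e^{-hj},\frac12e^{-h(j-1)}]$, so they differ by at most $h/2$.

By symmetry and complementation, the same holds for every ray. Hence the two masses of any interval differ by at most $h$.

Now replace the factors of $\mu$ by those of $\tilde\mu$, one at a time. Each section of $S$ parallel to an axis is an interval, so step $i$ changes the measure of $S$ by at most $\omega/w_{r,i}$. ∎

## B Proof of Lemma 6

**Reduction to a contraction.** Let $o$ be the point of $K$ nearest the origin. Every $y\in K$ has $\langle y,o\rangle\ge|o|^2$, so the Gaussian tail bound gives $|o|^2\le2\lambda$.

For $t>0$, put $K_t=o+t(K-o)$ and $F(t)=\ln\gamma(K_t)$. By log-concavity, $F$ is concave. Changing variables and differentiating gives

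$$F'(1)=k-\mathbb E_\gamma[\langle y,y-o\rangle\mid K]\ \ge\ k-\mathbb E_\gamma[|y|^2\mid K].$$

Let $b=1/(96\ell)$. We will show that

$$F(1)-F(1-b/2)\le3(\lambda+1).\tag{3}$$

Concavity then gives $F'(1)\le6(\lambda+1)/b=576\,\ell(\lambda+1)$, as required.

**A family of maps.** Let $\pi(y)$ be the point of the polyhedron $K_{1-b}$ nearest to $y$. Put $v(y)=y-\pi(y)$, and for $t>0$ define

$$T_t(y)=\pi(y)+t\,v(y).$$

For each nonempty face $\Phi$ of $K_{1-b}$, including $K_{1-b}$ itself, let $N_\Phi$ be its normal cone. The sets $\operatorname{relint}\Phi+N_\Phi$ partition $\mathbb R^k$. On each of them, $\pi$ is the orthogonal projection onto the affine hull of $\Phi$.

For $y$ in such a set, let $E(y)=\operatorname{span}N_\Phi$ and $j(y)=\dim E(y)$. Then $v(y)\in E(y)$, and $E(y)$ is spanned by $j(y)$ of the constraint normals of $K$. The map $T_t$ is an affine bijection of each set in the partition, with determinant $t^{j(y)}$.

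**Regular points.** Call $y$ *regular* if, for each $j\ge1$, its projection onto every $j$-dimensional span of constraint normals has squared norm at most $8\ell j+4\lambda$. There are at most $G^j$ such spans, and $\mathbb Ee^{\chi_j^2/4}=2^{j/2}$. By Markov's inequality, the irregular points have Gaussian measure at most

$$\sum_{j\ge1}G^j2^{j/2}e^{-2\ell j-\lambda}\le e^{-\lambda}\sum_{j\ge1}(\sqrt2/e^2)^j\le\tfrac14e^{-\lambda}.$$

So the set $K^*$ of regular points of $K$ has $\gamma(K^*)\ge\frac34e^{-\lambda}$.

Fix $y\in K^*$, and write $v=v(y)$ and $\rho=\sqrt{8\ell j(y)+4\lambda}$. Note that $|o|\le\rho$. The point $y'=y-b(y-o)$ lies in $K_{1-b}$, so $\langle v,y'-\pi(y)\rangle\le0$. Hence

$$|v|^2\le b\langle v,y-o\rangle\le2b\rho|v|.$$

Thus $|v|\le2b\rho$ and $|\langle v,y\rangle|\le2b\rho^2$. Since $T_ty=y+(t-1)v$, for $t\in\{\frac12,2\}$ we get

$$\tfrac12\big(|T_ty|^2-|y|^2\big)\le2b\rho^2+2b^2\rho^2\le3b\rho^2\le\frac{j(y)}4+\frac\lambda8 .$$

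**Expanding and contracting.** Let $\bar j=\mathbb E_\gamma[j(y)\mid K^*]$. For these two values of $t$, a change of variables and Jensen's inequality give

$$\ln\gamma(T_tK^*)\ \ge\ -\lambda-\ln\tfrac43+\big(\ln t-\tfrac14\big)\bar j-\frac\lambda8.\tag{4}$$

Take $t=2$. The left side is at most $0$, so

$$\bar j\le\frac{9\lambda/8+\ln(4/3)}{\ln2-1/4}\le3\lambda+1 .$$

Now take $t=\frac12$. We have $T_{1/2}K^*\subseteq\frac12K+\frac12K_{1-b}=K_{1-b/2}$. Since $F(1)=-\lambda$, inequality (4) gives

$$F(1)-F(1-b/2)\le\ln\tfrac43+\big(\ln2+\tfrac14\big)(3\lambda+1)+\frac\lambda8\le3(\lambda+1).$$

This proves (3). ∎

## C Proof of Lemma 7

**The bound on $D$.** The measure $\mu$ is the law of $(\sigma_iy_i)_i$, where $y\sim\gamma$ and the $\sigma_i^2/2$ are independent standard exponentials, independent of $y$. Indeed, each coordinate has characteristic function $1/(1+t^2)$.

The set $K^\sigma=\{y:(\sigma_iy_i)_i\in K\}$ is a closed $G$-cell, and $\mu(tK)=\mathbb E_\sigma\gamma(tK^\sigma)$. The derivative of $\gamma(tK^\sigma)$ is $t^{-1}\int_{tK^\sigma}(k-|y|^2)\,d\gamma$, which is at most $2k/t$ in absolute value. So we may differentiate under the expectation at $t=1$.

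Let $\psi(x)=x\ln(e/x)$, a concave function. Lemma 6 and Jensen's inequality give

$$\mu(K)D=\mathbb E_\sigma\int_{K^\sigma}(k-|y|^2)\,d\gamma\le576\,\ell\,\mathbb E_\sigma\psi\big(\gamma(K^\sigma)\big)\le576\,\ell\,\psi(\mu(K)).$$

Dividing by $\mu(K)$ gives $D\le576\,\ell(\lambda+1)$.

**The bound on $g$.** By Jensen's inequality,

$$e^{|g|^2}\le\mathbb E_\mu\big[e^{\langle g,\operatorname{sgn}z\rangle}\mid K\big]\le e^\lambda\prod_i\cosh g_i\le e^{\lambda+|g|^2/2}.$$

Hence $|g|^2\le2\lambda$.

**Inequality (2).** For $t\in[0,1]$, consider

$$\ln\mu\big((1+ta)K-tv\big)=\ln\Big((1+ta)^k2^{-k}\int_Ke^{-\|(1+ta)z-tv\|_1}\,dz\Big).$$

This function of $t$ is concave, by log-concavity. By dominated convergence, its right derivative at $0$ is

$$ak-\mathbb E_\mu[\langle\operatorname{sgn}z,az-v\rangle\mid K]=aD+\langle g,v\rangle .$$

Bounding its value at $t=1$ by the tangent at $0$ gives (2). ∎

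## D Proof of Lemma 8

Let $J=\{i:|g_i|>\frac12\}$. Since $|g|^2\le2\lambda$, this set has at most $8\lambda$ elements. For $\|s\|_1\le\epsilon$,

$$\langle g,s\rangle\le\|s_J\|_1+\tfrac12\|s_{J^c}\|_1\le\epsilon-\tfrac12\|s_{J^c}\|_1.\tag{5}$$

Let $K^\circ=\{\xi\in K:\langle g,\xi\rangle\le4(\lambda+1)\}$. We have

$$\mathbb E_\mu e^{\langle g,\xi\rangle/2}=\prod_i(1-g_i^2/4)^{-1}\le e^{|g|^2/3}\le e^{2\lambda/3}.$$

Markov's inequality gives $\mu(K\setminus K^\circ)\le e^{2\lambda/3-2\lambda-2}\le\frac12e^{-\lambda}$. Therefore $\mu(K^\circ)\ge\frac12e^{-\lambda}$. With $M=580\,\ell(\lambda+1)$, Lemma 7 also gives

$$D+\langle g,\xi\rangle\le M\qquad\text{for all }\xi\in K^\circ.\tag{6}$$

**The container.** Draw $\beta$ uniformly from the scales $2^i\eta$, for $0\le i\le\lceil\log_2(1+\epsilon/\eta)\rceil$. There are at most $2(1+\epsilon/\eta)$ scales, and the largest exceeds $\epsilon$. Independently draw $\zeta\sim\mu$. Set $a=\beta/(4M)$ and

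$$L=(1+a)K-a\zeta,\qquad U=\big\{u\in\mathbb R^J:\|u\|_1\le\epsilon,\ \ aD+\langle g,a\zeta+u\rangle\le\epsilon+\eta\big\}.$$

Property 1 follows from (2) with $v=a\zeta+u$.

**Property 2.** Fix $s$ and $u$ as in the statement. With probability at least $1/(2(1+\epsilon/\eta))$, the scale $\beta$ is the least one that is at least $\|s_{J^c}\|_1$. Condition on this event. Then $\|u-s\|_1\le\eta+\beta\le2\beta$. Also, either $\beta=\eta$ or $\beta<2\|s_{J^c}\|_1$.

Put $\xi=\zeta+(u-s)/a$. The translation has $\ell_1$ norm at most $2\beta/a=8M$, so

$$\Pr[\xi\in K^\circ\mid\beta]\ge e^{-8M}\mu(K^\circ)\ge\tfrac12e^{-8M-\lambda}.$$

Suppose $\xi\in K^\circ$, and note that $a\zeta+u=a\xi+s$. Convexity gives $K+a\xi\subseteq(1+a)K$. Hence

$$K-s\subseteq(1+a)K-a\xi-s=L-u.$$

By (5) and (6),

$$aD+\langle g,a\zeta+u\rangle=a\big(D+\langle g,\xi\rangle\big)+\langle g,s\rangle\le\frac\beta4+\epsilon-\frac12\|s_{J^c}\|_1\le\epsilon+\eta,$$

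so $u\in U$. The overall probability is at least $e^{-8M-\lambda}/(4(1+\epsilon/\eta))\ge e^{-H}$. ∎

## E Proof of Theorem 5

We use the following form of the known bound for random convex programs [7, 8].

**Lemma 10.** Let $N\ge1$, and let $W\subseteq\mathbb R^N$ be compact and convex. Let $X_1,\dots,X_m$ be i.i.d. random closed convex sets with $\Pr[u\notin X_1]\ge\rho$ for all $u\in W$, where $0<\rho\le1$. Then

$$\Pr[W\cap X_1\cap\dots\cap X_m\ne\emptyset]\le e^{3N-\rho m/2}.$$

*Proof.* Form $2N$ disjoint blocks of $\lfloor m/(2N)\rfloor$ sets, with intersections $Y_1,\dots,Y_{2N}$. Suppose $W\cap\bigcap_iY_i$ is nonempty, and let $u^*$ be its point of least Euclidean norm.

The $Y_i$ and the convex set $W'=\{u\in W:|u|<|u^*|\}$ have no common point. By Helly's theorem, some $N+1$ of them have no common point, and $W'$ must be one of these. So, for some set $I$ of $N$ blocks, $u^*$ is the point of least norm in $W\cap\bigcap_{i\in I}Y_i$.

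For fixed $I$, that point is independent of the other $N$ blocks. It lies in all of them with probability at most $e^{-\rho N\lfloor m/(2N)\rfloor}\le e^{N-\rho m/2}$. There are at most $4^N$ choices of $I$, and $4e\le e^3$. ∎

**Preparing the cells.** Put $\eta=\delta/8$ and $\lambda=\Lambda-1=\epsilon+\ln(8P/\delta)$. Make all inequalities in the cells of Definition 4 weak, which does not change their $\mu$-measure. If a cell has measure below $e^{-\lambda}$, relax its inequalities continuously until its measure equals $e^{-\lambda}$.

Call the resulting closed $G$-cells $K_j$. Each contains the cell it came from, and Lemma 3 gives

$$\sum_j\mu(K_j)\le p_2(R)+P\kappa+Pe^{-\lambda}.$$

Apply Lemma 8 to each $K_j$, obtaining $J_j$ and $(L_j,U_j)$. Draw these pairs independently of one another and of the traces. Since $\ln(1+8\epsilon/\delta)\le\lambda$, we have $H\le4643\,\ell\Lambda$.

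**A fixed choice misses many traces.** Let $\mathbf u=(u_j)_j$, with $u_j\in\mathbb R^{J_j}$. Say that $\mathbf u$ *covers* a trace $z$ if its bucket is outside $R$, or if $z\in L_j-u_j$ for some cell $j$ of its bucket.

Fix the containers and any $\mathbf u\in\prod_jU_j$. By Lemma 3 and Lemma 8(1), a random trace is uncovered with probability at least

$$p_1(R)-\sum_j\tilde\mu(L_j-u_j)\ \ge\ p_1(R)-P\kappa-e^{\epsilon+\eta}\big(p_2(R)+P\kappa+Pe^{-\lambda}\big)\ \ge\ \frac\delta2.\tag{7}$$

The last step uses Definition 4 and three estimates:

- $(e^\eta-1)e^\epsilon p_2(R)\le\delta/4$, because $e^\epsilon p_2(R)\le p_1(R)\le1$;
- $e^{\epsilon+\eta}Pe^{-\lambda}=e^\eta\delta/8\le\delta/4$;
- $(1+e^{\epsilon+\eta})P\kappa\le3e^\epsilon P\kappa$.

**Convex violations.** Let $\mathcal E$ be the event that some $\mathbf u\in\prod_jU_j$ covers all $m$ traces.

Fix traces on which the test passes, with shifts $s_r$. For the cell $j$ of bucket $r$, put $u_j=(s_r)_{J_j}$. By Lemma 8(2) and independence, with probability at least $e^{-PH}$ over the containers we have $u_j\in U_j$ and $K_j-s_r\subseteq L_j-u_j$ for every $j$. In that case $\mathbf u$ covers every trace. Averaging over the traces gives

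$$\Pr[\text{pass}]\le e^{PH}\Pr[\mathcal E].\tag{8}$$

Now fix the containers instead. Each bucket in $R$ has at most one cell, so the set of $\mathbf u$ that cover a given trace is closed and convex. By (7), Lemma 10 applies with $W=\prod_jU_j$, $\rho=\delta/2$ and $N\le8P\Lambda$. (If the dimension is zero, add a dummy coordinate.) Therefore

$$\Pr[\text{pass}]\le\exp\big(4643P\ell\Lambda+24P\Lambda-\delta m/4\big)\le e^{-\theta}.$$

**Arbitrary violations.** For each $j$, fix an $\eta$-net $\mathcal N_j$, in the $\ell_1$ norm, inside the $\ell_1$ ball of radius $\epsilon$ in $\mathbb R^{J_j}$. The usual volume bound gives a net with at most $(1+2\epsilon/\eta)^{8\lambda}$ points.

Let $\mathcal E$ now be the event that some $\mathbf u\in\prod_j(U_j\cap\mathcal N_j)$ covers all the traces. Inequality (8) still holds: for each cell $j$ of bucket $r$, choose $u_j\in\mathcal N_j$ within distance $\eta$ of $(s_r)_{J_j}$. By (7) and a union bound,

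$$\Pr[\mathcal E]\le(1+16\epsilon/\delta)^{8P\lambda}e^{-\delta m/2}.$$

Since $8\ln(1+16x)\le23+8\ln(1+x)$ for $x\ge0$, we get

$$\Pr[\text{pass}]\le\exp\Big(P\Lambda\big(4666\,\ell+8\ln(1+\epsilon/\delta)\big)-\delta m/2\Big)\le e^{-\theta}.$$

Finally, a test on a pair drawn from $\mathcal I$ passes with probability at most $1-\alpha+\alpha e^{-\theta}$, and the $d$ tests are independent. ∎

## F Proof of Theorem 9

In both constructions, every call has center 0 and width 1, and the input selects which comparisons are made. The set $R$ consists of $n$ buckets with $B_r\subseteq A_r$. All other runs go to one further bucket, for which the zero shift always works.

**Part 1.** Put

$$q=\lceil\log_2(n/\sqrt\delta)\rceil,\qquad p=n2^{-q-1},\qquad\eta=2\delta/p,\qquad\tau=2\eta/q.$$

Then $q\ge8$ and $p>\sqrt\delta/4$, so $\eta<8\sqrt\delta\le\epsilon/30$. Let $R$ consist of $n$ sign patterns $\sigma\in\{\pm1\}^q$. On noise $(z_0,\dots,z_q)$, define

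$$A_\sigma=\{z_0>0,\ \sigma_iz_i>0\ \forall i\ge1\},\qquad B_\sigma=\{z_0>\epsilon-\eta,\ \sigma_iz_i>\tau\ \forall i\ge1\}.$$

Then $p_1(R)=p$ and $p_2(R)=e^{-\epsilon-\eta}p$. Hence

$$p_1(R)-e^\epsilon p_2(R)=p(1-e^{-\eta})\ge p\eta/2=\delta,$$

and we have a convex $(\delta,n,q+1)$-violation.

The fixed shifts $s_0=\epsilon-\eta$, $s_i=\sigma_i\tau/2$ cost $\epsilon$. They fail on a random trace with probability $p(1-e^{-\eta})\le2\delta$. So the test passes with probability at least $(1-2\delta)^m\ge e^{-4\delta m}$, which forces $m\ge\theta/(4\delta)$.

For the other term, let $X_\sigma$ count the pairs $(z,i)$ such that $z$ is a trace in bucket $\sigma$, $i\ge1$, and $\sigma_iz_i\le\tau$. Set $s_0=\epsilon-\eta$. Set $s_i=\sigma_i\tau$ for the indices that occur in such pairs, and $s_i=0$ for the others. This shift fits every trace in the bucket, and it costs at most $\epsilon$ if $X_\sigma\le q/2$.

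Given the bucket, the $\sigma_iz_i$ are independent standard exponentials. Since $30\eta\le1$, we have $(1+15\tau)^q-1\le e^{30\eta}-1\le60\eta$. Hence

$$\mathbb E\,16^{X_\sigma}\le\Big(1+\frac pn\big((1+15\tau)^q-1\big)\Big)^m\le e^{120\delta m/n}.$$

If $m\le nq/(240\delta)$, Markov's inequality gives $\Pr[X_\sigma>q/2]\le4^{-q}e^{q/2}$. There are $n\le2^q$ buckets in $R$, so the test fails with probability at most $(\sqrt e/2)^q\le\frac12$. As $e^{-\theta}<\frac12$, we need $m>nq/(240\delta)$. The claim follows from $q\ge\frac12\ln(n/\delta)$.

**Part 2.** Choose disjoint intervals $I_1,\dots,I_n$, each of Laplace mass $2\delta/n$. On noise $(z_0,\dots,z_k)$, define

$$A_r=\{z_0\in I_r\},\qquad B_r=\Big\{z_0\in I_r,\ \min_{i\ge1}|z_i|\le\frac1{6k}\Big\}.$$

Then $p_1(R)=2\delta$ and $e^\epsilon p_2(R)\le e\delta/3\le\delta$.

Consider a bucket in $R$ that holds $N\le k/2$ traces, and process them in order. For each trace $z$, choose the unused index $i\ge1$ with the least $|z_i|$, and set $s_i=-z_i$. Set all remaining coordinates of $s$ to zero. This shift moves every trace of the bucket into $B_r$.

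Given the earlier traces, the cost of step $j$ is exponential with rate $k-j+1\ge k/2$. So the total cost is at most $2S/k$, where $S$ is a sum of $N$ independent standard exponentials. When $N>k/2$, let $S$ be such a sum of fresh exponentials.

The count $N$ is binomial with mean $2\delta m/n\le\epsilon k/8$. Therefore $\mathbb Ee^{S/2}=\mathbb E2^N\le e^{\epsilon k/8}$. Markov's inequality gives

$$\Pr[S>\epsilon k/2]\le e^{-\epsilon k/8},\qquad\Pr[N>k/2]\le2^{-k/2}e^{\epsilon k/8}\le e^{-\epsilon k/8}.$$

Summing over the buckets, the test fails with probability at most $2ne^{-\epsilon k/8}\le\frac12$. ∎
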